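\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{algorithm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathcal F}
\newcommand{\M}{\mathcal M}
\newcommand{\fmax}{f_{\max}}
\newcommand{\fmin}{f_{\min}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\vol}{\operatorname{vol}}

\title{Handelman decompositions over an arbitrary polytope:\\
optimal degree and small shifts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that a polynomial $f$ of degree $D$ that is positive on a $d$-dimensional
polytope with $n$ facets has a Handelman decomposition of degree
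$O(d\min\{d,\log n\}\,D^2\fmax/\fmin)$, with an absolute implied constant.
In the worst case over polytopes, Handelman's linear programming hierarchy needs
degree $\Theta(d^2D^2/\epsilon)$ to reach relative error $\epsilon$. This is sharp
in the three parameters simultaneously. In fixed dimension, a decomposition with a
nearly optimal shift can be computed in polynomial time for any number of facets.
\end{abstract}

\section{Introduction}

Let $P=\{x\in\R^d : g_1(x)\ge0,\dots,g_n(x)\ge0\}$ be a full-dimensional polytope,
with one affine function $g_i$ for each facet. Let $f$ be a real polynomial of degree
at most $D$, where $D\ge1$, with extreme values $\fmin$ and $\fmax$ on $P$. Write $H_t$
for the convex cone generated by the products
$g^\alpha=g_1^{\alpha_1}\cdots g_n^{\alpha_n}$ with $|\alpha|\le t$. A representation
of a polynomial as a member of $H_t$ is a \emph{Handelman decomposition of degree $t$}.
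This paper is about the linear program
\begin{equation}\label{eq:shift}
s_t(f):=\min\{s\in\R : f+s\in H_t\},
\end{equation}
whose value is $+\infty$ when it is infeasible. Clearly $s_t(f)+\fmin\ge0$, and
Handelman's theorem \cite{Han} says that this gap tends to zero as $t\to\infty$. The
dual of \eqref{eq:shift} is the reformulation--linearization relaxation of minimizing
$f$ over $P$, see \cite{Las}. We determine the worst-case size of the gap.

Our starting point is the work of De Loera, Dutra and K\"oppe \cite{DDK}. They
approximate $\fmax$ through the integrals $\int_P(f+s)^k\,dx$, and use a Handelman
decomposition both to find the shift $s$ and to integrate. Their error is proportional
to $\fmax+s$, so the shift has to be small. They control it only on a simplex, where
they obtain $s+\fmin\le D^D\binom{2D-1}{D}(\fmax-\fmin)$ in degree $D(D-1)+1$, and their
polynomial running time requires a fixed number of facets. They leave the extension of
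these guarantees open.

Earlier results are as follows. A gap of order $1/t$ is known on the simplex
\cite{PR,dKLP,LS} and on the cube \cite{dKL}, with stated constants that are exponential
in $D$. For a general polytope, Powers and Reznick \cite{PR} bound the degree in terms of
an auxiliary form in $n$ variables built from $f$ and the description of $P$. The best
explicit rate that we know of in the literature is $O(t^{-1/2})$. It follows from the
work of Heijmans-Kuryatnikova, Vera and Zuluaga \cite{HVZ} on semialgebraic sets. There
$f$ is measured on a box containing $P$, and the constant depends on $D$ and on the
inequalities. Zeiss, Ko{\ss}mann, Schwonnek and Pl\'avala \cite{ZKSP} prove the same
rate for a closely related hierarchy for biaffine objectives on convex bodies. For the
stronger sum-of-squares hierarchies, optimal exponents of $t$ were recently announced
in \cite{Blo}, with constants that may depend on the instance.

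Our first theorem is polynomial in both $d$ and $D$. It involves no condition number of
$P$, and no information on $f$ other than its degree and its range on $P$. Put
\[
\ell:=\min\{d,\log_2 n\}.
\]

\begin{theorem}\label{thm:upper}
There is an absolute constant $C$ such that the following hold for all $P$ and $f$.
\begin{enumerate}
\item If $t\ge C\,d\ell D^2$, then
\[
s_t(f)+\fmin\le C\,\frac{d\ell D^2}{t}\,(\fmax-\fmin).
\]
\item If $\fmin>0$, then $f\in H_t$ for every $t\ge C\,d\ell D^2\fmax/\fmin$.
\end{enumerate}
\end{theorem}

So the degree is nearly linear in $d$ when $P$ has polynomially many facets, and is at
most quadratic in $d$ for every polytope. The proof is in Section~\ref{sec:upper}. Our
second theorem, proved in Section~\ref{sec:lower}, shows that the quadratic dependence
does occur, together with the factor $D^2/t$.

\begin{theorem}\label{thm:lower}
There is an absolute constant $c>0$ such that for all $d\ge1$, $D\ge2$ and $t\ge1$ there
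are a $d$-dimensional polytope $P$ and a nonconstant polynomial $f$ of degree at most $D$
with
\[
s_t(f)+\fmin\ge c\,\min\Big\{1,\frac{d^2D^2}{t}\Big\}\,(\fmax-\fmin).
\]
\end{theorem}

The two theorems combine as follows.

\begin{corollary}\label{cor}
Let $d\ge1$, $D\ge2$ and $0<\epsilon<c$. The least $t$ such that
$s_t(f)+\fmin\le\epsilon(\fmax-\fmin)$ for all $d$-dimensional polytopes and all $f$ of
degree at most $D$ is $\Theta(d^2D^2/\epsilon)$, with absolute implied constants.
\end{corollary}

The program \eqref{eq:shift} has $\binom{n+t}{t}$ columns, so a degree bound alone does
not give an efficient algorithm. In Section~\ref{sec:alg} we show that in fixed dimension
polynomially many columns suffice. This removes both restrictions from the algorithmic
theorem of \cite{DDK}, as well as its factor $D^D\binom{2D-1}{D}$.

\begin{theorem}\label{thm:alg}
Fix $d$, but not $n$. Let $P$, $f$ and $\epsilon\in(0,1]$ be rational, and let $k\ge1$.
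\begin{enumerate}
\item In time polynomial in $D$, $k$, $1/\epsilon$ and the binary size of the input,
Algorithm~\ref{alg} computes a number $s$ with
$0\le s+\fmin\le\epsilon(\fmax-\fmin)$, Handelman decompositions of $f+s$ and of
$(f+s)^k$, and the integral $\int_P(f+s)^k\,dx$.
\item If $k\ge(8d/\epsilon)\log(8D^2/\epsilon)$, then
$R_k:=\big(\int_P(f+s)^k\,dx/\vol P\big)^{1/k}$ satisfies
\[
R_k-s\le\fmax\le(1+\epsilon/2)R_k-s,
\]
and these two bounds differ by at most $\epsilon(\fmax-\fmin)$.
\end{enumerate}
\end{theorem}

To prove Theorem~\ref{thm:upper} we round a solution of the dual program to a random
point of $P$ by sampling and conditioning. This strategy is familiar from finite
de~Finetti theorems and correlation rounding \cite{DF,CT,BRS,BH,ZKSP}. With one fixed way
of sampling our analysis gives $D^4$ in place of $D^2$, because a polynomial can vary
quickly near the boundary. We therefore sample in rounds of growing length, and adapt
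each round to the geometry of $P$ near the point found in the previous one. Adaptive
measurement is an idea from quantum state estimation \cite{GM}. Our choice of samples is
a variant of John's ellipsoid and of $D$-optimal design \cite{John,KW}, and we analyze it
with the ghost sample of Vapnik and Chervonenkis \cite{VC}. To prove
Theorem~\ref{thm:lower} we average over a sphere using the moment formula for a smaller
dimension, and show that this signed average stays nonnegative on products of
quadratically many affine factors.

\section{Bounding the shift over a general polytope}\label{sec:upper}

The letter $C$ denotes absolute constants that may change from line to line. We write
$\|f\|$ for the maximum of $|f|$ on $P$, and $\|\cdot\|_p$ for the $L^p$ norm of a random
variable. A \emph{$t$-state} is a linear functional $L$ on the polynomials of degree at
most $t$ such that $L(1)=1$ and $L\ge0$ on $H_t$. Theorem~\ref{thm:upper} will follow
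from the next statement.

\begin{proposition}\label{prop:round}
Let $t\ge Cd\ell D^2$. For every $t$-state $L$ there is a random point $X$ of $P$ such
that, for all $f$ of degree at most $D$,
\[
|L(f)-\E f(X)|\le C\,\frac{d\ell D^2}{t}\,\|f\|.
\]
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
The cone $H_t$ is finitely generated, hence closed. If a polynomial of degree at most $t$
is not in $H_t$, some functional that is nonnegative on $H_t$ is negative on it. Adding a
small multiple of the evaluation at a point of $P$ and normalizing, we may take this
functional to be a $t$-state. By Proposition~\ref{prop:round} applied to $f-\fmin$, every
$t$-state is nonnegative on $f-\fmin+Cd\ell D^2(\fmax-\fmin)/t$. This proves part~1.
Under the hypothesis of part~2, part~1 gives $s_t(f)\le0$, and so $f\in H_t$.
\end{proof}

We will use the cone $\widehat P\subset\R^{d+1}$ generated by the points $\hat x=(x,1)$
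with $x\in P$. The last coordinate of a member of $\widehat P$ is its \emph{mass}. Each
$g_i$ extends to a linear form on $\R^{d+1}$ with $g_i(\hat x)=g_i(x)$. We write
$w\preceq w'$ if $g_i(w)\le g_i(w')$ for all $i$.

\subsection{Growth of a polynomial near a polytope}

The first lemma uses the method of inscribed ellipses \cite{Sar}. It is a complex,
dimension-free relative of the Bernstein inequality of Dai and Prymak \cite{DP}.

\begin{lemma}\label{lem:growth}
Let $y\in P$, let $b\in\widehat P$ have mass $\beta$, and let $v\in\C^d$ satisfy
\[
|\ip{\nabla g_i}{v}|^2\le g_i(b)\big(g_i(y)+g_i(b)\big)\qquad(1\le i\le n).
\]
Then $|f(y+v)|\le e^{6D\sqrt\beta}\,\|f\|$.
\end{lemma}

\begin{proof}
If $\beta=0$ then $v=0$. Otherwise write $b=\beta\hat z$ with $z\in P$. We construct a real
trigonometric curve $\gamma$ of degree one with $\gamma(\R)\subset P$ and
$\gamma(\mathrm i\tau)=y+v$, where $0<\tau\le6\sqrt\beta$. Then $f\circ\gamma$ is a
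trigonometric polynomial of degree at most $D$, and the maximum principle gives
$|f(y+v)|\le e^{D\tau}\|f\|$. Let $g$ be any of the $g_i$. The hypothesis implies
$|\ip{\nabla g}{v}|\le g(y)/2+\beta g(z)$.

Suppose that $\beta\le1/8$. Define $\tau$ by $\cosh\tau=1+16\beta$, so that
$\tau^2\le32\beta\le\sinh^2\tau$, and let
\[
\gamma(\theta)=y+\re v+\Big(2\beta+\frac{1-\cos\theta}{8}\Big)(z-y)
+\frac{\sin\theta}{\sinh\tau}\im v.
\]
Then $\gamma(\mathrm i\tau)=y+v$. Also $g(\gamma(0))\ge g(y)/4+\beta g(z)$, and therefore
$g(\gamma(\pi))\ge g(z)/4$. With $u=\ip{\nabla g}{\im v}/\sinh\tau$ we have
\[
g(\gamma(\theta))=g(\gamma(0))\cos^2\tfrac\theta2
+2u\cos\tfrac\theta2\sin\tfrac\theta2+g(\gamma(\pi))\sin^2\tfrac\theta2.
\]
This is nonnegative, since
$u^2\le g(z)(g(y)+\beta g(z))/32\le g(\gamma(0))\,g(\gamma(\pi))$.

Suppose that $\beta>1/8$. Let $y'=(y+z)/2$ and $v'=y+v-y'$, so that
$|\ip{\nabla g}{v'}|\le(2+2\beta)g(y')$. Define $\tau$ by $\sinh\tau=2+2\beta$ and let
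\[
\gamma(\theta)=y'+\frac{\cos\theta}{\cosh\tau}\re v'+\frac{\sin\theta}{\sinh\tau}\im v'.
\]
Again $\gamma(\mathrm i\tau)=y+v$. The Cauchy--Schwarz inequality gives
$\gamma(\R)\subset P$, and $\tau\le\log(5+4\beta)\le6\sqrt\beta$.
\end{proof}

\subsection{Barycentric systems adapted to a point}

A \emph{barycentric system} consists of finitely many affine functions $\psi_k\in H_1$,
vectors $v_k\in\R^d$, and a point $o\in\R^d$ such that, for all $x$,
\[
\sum_k\psi_k(x)=1,\qquad\sum_k\psi_k(x)\,v_k=x-o.
\]
If $x\in P$ and $k$ is drawn with probability $\psi_k(x)$, then $o+v_k$ is an unbiased
estimate of $x$. The next lemma gives a system for which this estimate has small variance
in a norm suited to Lemma~\ref{lem:growth}.

\begin{lemma}\label{lem:design}
Let $y\in\widehat P$ and $r>0$. There are an interior point $z$ of $P$ and a barycentric
system $(\psi_k,v_k)_{k=1}^n$, $o$ with the following property. Put
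\[
w=y+2r^2\hat z,\qquad\phi_i(v)=\frac{\ip{\nabla g_i}{v}}{\sqrt{g_i(w)g_i(z)}}.
\]
Then, for all $i$ and all $x\in P$,
\begin{equation}\label{eq:design}
\max_k|\phi_i(v_k)|\le\frac{2d}{r},\qquad
\sum_k\psi_k(x)\phi_i(v_k)^2\le2d\,\max_k\frac{g_k(x)}{g_k(w)}.
\end{equation}
\end{lemma}

\begin{proof}
Maximize $\det\Sigma$ over positive semidefinite matrices $\Sigma$ and points $z\in P$
subject to
\[
\nabla g_i^T\Sigma\nabla g_i\le\big(g_i(y)+r^2g_i(z)\big)g_i(z)\qquad(1\le i\le n).
\]
The feasible set is compact because the $\nabla g_i$ span $\R^d$, and the maximum is
positive. So at a maximizer $\Sigma$ is positive definite and $z$ is interior. All
constraint functions have negative derivative in the direction $(-\Sigma,0)$. Hence the
Karush--Kuhn--Tucker conditions hold for $\log\det\Sigma$: there are $\lambda_k\ge0$,
vanishing on the inactive constraints, with
\[
\Sigma^{-1}=\sum_k\lambda_k\nabla g_k\nabla g_k^T,\qquad
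\sum_k\lambda_kg_k(w)\nabla g_k=0.
\]
The first identity gives $\sum_k\lambda_k(g_k(y)+r^2g_k(z))g_k(z)=d$. By the second,
$\sum_k\lambda_kg_k(w)g_k(x)$ is a constant $\kappa$, and evaluation at $x=z$ shows that
$d\le\kappa\le2d$. Define
\[
\psi_k=\frac{\lambda_kg_k(w)}{\kappa}\,g_k,\qquad v_k=\frac{\kappa\,\Sigma\nabla g_k}{g_k(w)}.
\]
The $\psi_k$ sum to $1$. The affine map
$\sum_k\psi_k(x)v_k=\Sigma\sum_k\lambda_kg_k(x)\nabla g_k$ has the identity as its linear
part. Thus we have a barycentric system.

The constraints give $\nabla g_i^T\Sigma\nabla g_i\le g_i(w)g_i(z)$. By the
Cauchy--Schwarz inequality,
$|\phi_i(v_k)|\le\kappa\sqrt{g_k(z)/g_k(w)}\le2d/r$. Finally,
\[
\sum_k\psi_k(x)\phi_i(v_k)^2
=\frac{\kappa}{g_i(w)g_i(z)}\sum_k\frac{g_k(x)}{g_k(w)}\,
\lambda_k(\nabla g_i^T\Sigma\nabla g_k)^2,
\]
and $\sum_k\lambda_k(\nabla g_i^T\Sigma\nabla g_k)^2=\nabla g_i^T\Sigma\nabla g_i$.
\end{proof}

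The forms $\phi_i$ define a norm $|v|=\max_i|\phi_i(v)|$ on $\C^d$. Let $\Phi$ be a
maximal subset of the $\phi_i$ whose pairwise distances, in the real dual norm, exceed
$1/2$. A volume comparison gives $|\Phi|\le\min\{5^d,n\}\le5^\ell$, and maximality gives
\begin{equation}\label{eq:net}
|v|\le2\max_{\phi\in\Phi}|\phi(v)|\qquad(v\in\R^d).
\end{equation}
This is where $\ell$ enters. If $\varepsilon_1,\dots,\varepsilon_m$ are independent
centered real random variables with $|\varepsilon_a|\le3$, and $u_{\phi,a}$ are real
numbers, then Hoeffding's inequality and a union bound give, for $p\ge1$,
\begin{equation}\label{eq:hoeffding}
\Big\|\max_{\phi\in\Phi}\Big|\frac1m\sum_a\varepsilon_au_{\phi,a}\Big|\Big\|_p
\le C\sqrt{\frac{p\ell}{m}}\;\max_{\phi\in\Phi}\Big(\frac1m\sum_au_{\phi,a}^2\Big)^{1/2}.
\end{equation}

\subsection{Rounding a state}\label{sec:round}

Fix a $t$-state $L$ with $t\ge3$. Let $S$ be the largest integer with $3\cdot4^S\le t$.
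There will be rounds $\sigma=0,\dots,S$, with parameters
\[
m_\sigma=4^\sigma,\qquad r_\sigma=\sqrt{Ad\ell/m_\sigma}.
\]
Here $A$ is a large absolute constant, to be chosen in Lemma~\ref{lem:moments}. Until
then no constant depends on $A$. Note that $2\sum_\sigma m_\sigma\le t<12m_S$.

An \emph{outcome} is a list of words $I_\sigma,I'_\sigma\in\{1,\dots,n\}^{m_\sigma}$ for
$0\le\sigma\le S$. We attach data to it recursively, starting with $y_0=0$ and
$B_{-1}=B'_{-1}=1$. In round $\sigma$, apply Lemma~\ref{lem:design} to $y_\sigma$ and
$r_\sigma$, using a fixed choice for each input. This gives $z_\sigma$, $w_\sigma$, a
system $(\psi_k^\sigma,v_k^\sigma)$, $o_\sigma$, a norm $|\cdot|_\sigma$ and a set
$\Phi_\sigma$. Put
\[
B_\sigma=B_{\sigma-1}\prod_{a=1}^{m_\sigma}\psi^\sigma_{I_\sigma(a)},\qquad
B'_\sigma=B'_{\sigma-1}\prod_{a=1}^{m_\sigma}\psi^\sigma_{I'_\sigma(a)},
\]
and
\[
x_\sigma=\frac{L(B_\sigma\,x)}{L(B_\sigma)},\qquad
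y_{\sigma+1}=\hat x_\sigma+\frac{w_\sigma}{32},
\]
where $L$ acts on each coordinate. We have $x_\sigma\in P$ because
$L(B_\sigma g_i)\ge0$. If $L(B_\sigma)=0$, let $x_\sigma$ be a fixed point of $P$.

Give the outcome the probability $L(B_SB'_S)\ge0$. The system of round $\sigma$ depends
only on the unprimed words $I_0,\dots,I_{\sigma-1}$. Since $\sum_k\psi_k^\sigma=1$, we can
sum out the rounds from last to first, and we can sum out any primed letter at any time.
So the probabilities add up to $1$, and rounds $0,\dots,\sigma$ have the law
$L(B_\sigma B'_\sigma)$. Let $\F_\sigma$ be generated by $I_0,\dots,I_\sigma$. We obtain
two properties.
\begin{enumerate}
\item[(a)] Exchanging $I_\sigma(a)$ and $I'_\sigma(a)$, for all $a$ in a fixed set, preserves
the joint law of rounds $0,\dots,\sigma$.
\item[(b)] Let $\sigma\le\tau$, and let $a_1,\dots,a_j$ be distinct. Given $\F_\tau$, the
letters $I'_\sigma(a_1),\dots,I'_\sigma(a_j)$ equal $k_1,\dots,k_j$ with probability
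$L(B_\tau\psi^\sigma_{k_1}\cdots\psi^\sigma_{k_j})/L(B_\tau)$.
\end{enumerate}
The letters need not be independent, and (a) is our substitute for independence.

When the round is understood, write $V_a=v^\sigma_{I_\sigma(a)}$ and
$V'_a=v^\sigma_{I'_\sigma(a)}$, and let $\bar V$ and $\bar V'$ be their averages over $a$.
By (b),
\begin{equation}\label{eq:mean}
\E[\bar V'\mid\F_\tau]=x_\tau-o_\sigma\qquad(\tau\ge\sigma).
\end{equation}
Define
\[
Q_\sigma=\max_{\phi\in\Phi_\sigma}\frac1{m_\sigma}\sum_a\phi(V_a)^2.
\]
Its primed version $Q'_\sigma$ has the same law, by (a). Also by (a), inserting independent
uniform signs in $\sum_a(V'_a-V_a)$ does not change the law of its norm. Applying
\eqref{eq:net} and \eqref{eq:hoeffding} to these signs, we get
\begin{equation}\label{eq:sym}
\big\|\,|\bar V'-\bar V|_\sigma\big\|_p\le C\sqrt{p\ell/m_\sigma}\;\|Q_\sigma\|_p^{1/2}.
\end{equation}

The point $X$ of Proposition~\ref{prop:round} will be $x_S$. Write
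$f(x_S+v)=\sum_{j=0}^Df_j(v)$, where the random polynomial $f_j$ is homogeneous of degree
$j$. The next lemma bounds the rounding error by values of the $f_j$ at one complex random
vector.

\begin{lemma}\label{lem:error}
Suppose that $D\le m_S$. On an extension of the probability space there is a random
$Z\in\C^d$ such that, for all $p\ge1$,
\[
|L(f)-\E f(x_S)|\le\sum_{j=2}^De^j\,\E|f_j(Z)|,\qquad
\big\|\,|Z|_S\big\|_p\le C\sqrt{p\ell/m_S}\;\|Q_S\|_p^{1/2}.
\]
\end{lemma}

\begin{proof}
We work in round $S$, with $m=m_S$ and $W_a=o_S+V'_a-x_S$. Let $\zeta_a=2e^{\mathrm i\theta_a}$,
where the $\theta_a$ are independent of each other and of the outcome, with density
$(1+\cos\theta)/2\pi$ on $[0,2\pi]$. Then $\E\zeta_a=1$, and $\E\zeta_a^k=0$ for $k\ge2$.
Set $Z=\frac1m\sum_a\zeta_aW_a$.

Let $T_j$ be the symmetric $j$-linear form of $f_j$. When we expand $T_j(Z,\dots,Z)$ and
average over the $\zeta_a$, only the terms $T_j(W_{a_1},\dots,W_{a_j})$ with distinct
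indices survive. By (b) and the identity $\sum_k\psi_k^S(x)(o_S+v_k^S-x_S)=x-x_S$,
\begin{equation}\label{eq:unbiased}
\E[f_j(Z)\mid\F_S]=\frac{m(m-1)\cdots(m-j+1)}{m^j}\cdot
\frac{L\big(B_S\,f_j(x-x_S)\big)}{L(B_S)}.
\end{equation}
The first factor is at least $e^{-j}$, because $j\le m$. The second vanishes for $j=1$, by
the definition of $x_S$.

Now $L(f)$ is the sum of $L(B_Sf)$ over all $I_0,\dots,I_S$. If $L(B_S)=0$, then
$L(B_Sf)=0$. Indeed, the numbers $L(B_S\psi^S_{k_1}\cdots\psi^S_{k_D})$ are then nonnegative
with sum zero, and products of $D$ of the $\psi_k^S$ span the polynomials of degree at most
$D$. Hence $L(f)=\E[L(B_Sf)/L(B_S)]$, and \eqref{eq:unbiased} gives the first inequality.

For the second inequality, use \eqref{eq:mean} to write
\[
Z=(\bar V'-\bar V)-\E[\bar V'-\bar V\mid\F_S]+\frac1m\sum_a(\zeta_a-1)W_a.
\]
The first two terms are bounded by \eqref{eq:sym} and Jensen's inequality. For the third,
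apply \eqref{eq:net} and \eqref{eq:hoeffding} to its real and imaginary parts. Since
$W_a=V'_a-\E[\bar V'\mid\F_S]$, we have
$\frac1m\sum_a\phi(W_a)^2\le2Q'_S+2\E[Q'_S\mid\F_S]$ for every $\phi\in\Phi_S$, which gives
the required bound.
\end{proof}

It remains to show that each round is accurate enough to prepare the next one. An error in
one round raises the variance in the next, but the new error grows only like the square
root of that variance. For this reason the constants do not accumulate.

\begin{lemma}\label{lem:moments}
If the absolute constant $A$ is large enough, then the following hold for all $p\ge1$.
\begin{enumerate}
\item For every $\sigma$, $\|Q_\sigma\|_p\le140\,dp$, and
$N_\sigma:=|x_S-x_\sigma|_\sigma$ satisfies $\|N_\sigma\|_p\le p\,r_\sigma$.
\item There is a random $b\in\widehat P$, of mass $\rho^2$ and not depending on $p$, with
$w_S\preceq2\hat x_S+b$ and $\|\rho\|_p\le16\,p\,r_S$.
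\end{enumerate}
\end{lemma}

\begin{proof}
By \eqref{eq:mean}, in round $\sigma$ we have
$x_S-x_\sigma=\E[\bar V'-\bar V\mid\F_S]-\E[\bar V'-\bar V\mid\F_\sigma]$. The norm
$|\cdot|_\sigma$ is $\F_\sigma$-measurable. So Jensen's inequality and \eqref{eq:sym} show
that the bound on $Q_\sigma$ implies $\|N_\sigma\|_p\le CA^{-1/2}p\,r_\sigma\le p\,r_\sigma$.
We prove the bound on $Q_\sigma$ by induction. By \eqref{eq:design},
$Q_0\le4d^2/r_0^2\le d$.

From the definition of the norm, each $g\in\{g_1,\dots,g_n\}$ satisfies
\begin{equation}\label{eq:move}
|g(x_S)-g(x_\sigma)|\le N_\sigma\sqrt{g(w_\sigma)g(z_\sigma)}
\le\min\Big\{\frac{N_\sigma}{r_\sigma}\,g(w_\sigma),\
\frac{g(w_\sigma)}{32}+8N_\sigma^2\,g(z_\sigma)\Big\}.
\end{equation}
Let $\sigma\ge1$ and $\Lambda=\max_kg_k(x_S)/g_k(w_\sigma)$. Since
$\hat x_{\sigma-1}+w_{\sigma-1}/32\preceq w_\sigma$, the first bound in \eqref{eq:move} for
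round $\sigma-1$ gives $\Lambda\le1+32N_{\sigma-1}/r_{\sigma-1}$. Thus
$\|\Lambda\|_p\le33p$. In round $\sigma$, property (b) and \eqref{eq:design} give
$\E[\phi(V'_a)^2\mid\F_S]\le2d\Lambda$. Therefore
\[
Q_\sigma\le2d\Lambda+\E[\Delta\mid\F_S],\qquad\text{where }
\Delta=\max_{\phi\in\Phi_\sigma}\Big|\frac1{m_\sigma}\sum_a\big(\phi(V_a)^2-\phi(V'_a)^2\big)\Big|.
\]
By (a) we may insert random signs in $\Delta$. By \eqref{eq:design},
$\phi(V_a)^4\le(2d/r_\sigma)^2\phi(V_a)^2$, and likewise for $V'_a$. Hence
\eqref{eq:hoeffding} yields
\[
\|\Delta\|_p\le C\sqrt{\frac{p\ell}{m_\sigma}}\;\frac d{r_\sigma}\,\|Q_\sigma\|_p^{1/2}
=C\sqrt{\frac{dp}{A}}\;\|Q_\sigma\|_p^{1/2}\le\frac12\|Q_\sigma\|_p+dp.
\]
It follows that $\|Q_\sigma\|_p\le134\,dp$, which completes part~1.

For part~2, the second bound in \eqref{eq:move} gives
\[
w_{\sigma+1}\preceq\hat x_S+\frac{w_\sigma}{16}+8N_\sigma^2\hat z_\sigma
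+2r_{\sigma+1}^2\hat z_{\sigma+1}.
\]
Put $b_0=w_0=2r_0^2\hat z_0$ and
$b_{\sigma+1}=b_\sigma/16+8N_\sigma^2\hat z_\sigma+2r_{\sigma+1}^2\hat z_{\sigma+1}$. By
induction, $w_\sigma\preceq2\hat x_S+b_\sigma$. The square roots $\rho_\sigma$ of the masses
of the $b_\sigma$ satisfy $\rho_{\sigma+1}\le\rho_\sigma/4+3N_\sigma+r_\sigma$. So
$\|\rho_\sigma\|_p\le16p\,r_\sigma$ implies
$\|\rho_{\sigma+1}\|_p\le8p\,r_\sigma=16p\,r_{\sigma+1}$. Take $b=b_S$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:round}]
Fix $A$ as in Lemma~\ref{lem:moments}, let $r=r_S$, and normalize $\|f\|=1$. Then
$D^2r^2\le12Ad\ell D^2/t$. By the hypothesis on $t$, we may assume that $D\le m_S$ and that
$Dr$ is below any prescribed absolute constant.

For $v\in\C^d$, put $b'=b+2|v|_S^2\,\hat z_S$. By Lemma~\ref{lem:moments}, part~2,
\[
|\ip{\nabla g_i}{v}|^2\le|v|_S^2\,g_i(z_S)g_i(w_S)\le g_i(b')\big(g_i(x_S)+g_i(b')\big).
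\]
Lemma~\ref{lem:growth} gives $|f(x_S+v)|\le e^{9D(\rho+|v|_S)}$. Cauchy's estimate for
$\zeta\mapsto f(x_S+\zeta v)$, on the circle of radius $j/(9D|v|_S)$, then gives
\[
|f_j(v)|\le e^{9D\rho}\big(9eD|v|_S/j\big)^j.
\]
Lemmas~\ref{lem:error} and~\ref{lem:moments} show that $\|\,|Z|_S\|_{2j}\le Cjr$. They also
show that, for small $Dr$,
\[
\E e^{18D\rho}\le1+\sum_{k\ge1}\frac{(288Drk)^k}{k!}\le\sum_{k\ge0}(288eDr)^k\le2.
\]
By Lemma~\ref{lem:error} and the Cauchy--Schwarz inequality,
\[
|L(f)-\E f(x_S)|\le\sqrt2\sum_{j\ge2}(CDr)^j\le CD^2r^2\le C\,\frac{d\ell D^2}{t}.\qedhere
\]
\end{proof}

\subsection{Examples and comparisons with other bounds}

On a simplex, the known relative error is
$D^D\binom{2D-1}{D}\binom D2/\big(t-\binom D2\big)$ \cite{dKLP,LS}. It does not depend on
$d$, so it is better than Theorem~\ref{thm:upper} when $D$ is fixed and $d$ is large.
Theorem~\ref{thm:lower} shows that no bound independent of $d$ holds for all polytopes.

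On the cube $[0,1]^d$, the bound of \cite{dKL} is $\binom{D+1}{3}d^{D+1}/t$ times a
coefficient norm of $f$. Theorem~\ref{thm:upper} gives relative error
$O(D^2d\log(2d)/t)$. Here the degree is optimal in $d$ up to the logarithm. Grigoriev and
Schoenebeck \cite{Gri,Sch} exhibit systems of parity equations, each in three of $d$
Boolean variables, such that every assignment violates at least a third of the equations,
while $\Omega(d)$ levels of the Sherali--Adams hierarchy satisfy them all. The fraction of
violated equations is a multilinear cubic $f$ with $1/3\le f\le1$ on the cube, and the
Sherali--Adams solution is a $t$-state with $L(f)=0$ and $t=\Omega(d)$.

Finally, the bound $\ell\le d$ lets us pass to any convex body $K\subset\R^d$, by
approximating it from outside with polytopes. A polynomial $f$ that is positive on $K$ is
a finite sum of products of $O(d^2D^2\max_Kf/\min_Kf)$ affine functions that are
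nonnegative on $K$.

\section{Polytopes that require a large Handelman degree}\label{sec:lower}

In this section $|\cdot|$ is the Euclidean norm, and ``$q$ large'' means that $q$ exceeds
an absolute constant. We do not optimize the numerical constants.

\subsection{Spherical means with a shifted dimension}

For $m>0$, define a linear functional $\M_m$ on the polynomials on a Euclidean space of
any dimension $q$, as follows. It vanishes on forms of odd degree, and on a form $p$ of
degree $2j$ it is
\[
\M_m(p)=\frac{\E\,p(G)}{m(m+2)\cdots(m+2j-2)},
\]
where $G$ is a standard Gaussian vector. These generalized means are classical in the
theory of the wave equation \cite[Ch.~VI]{CH}. For $m=q$ this is the average over the unit
sphere. For $m<q$ it is not an average over the unit ball, because
$\M_m(|x|^2)=q/m>1$. We need two formulas.

First, let $m$ be an integer and let $V$ be a subspace of dimension $k<m$. Let $X$ be the
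projection to $V$ of a uniform point on the unit sphere of $V\oplus\R^{m-k}$. Then
\begin{equation}\label{eq:slice}
\M_m(p)=\E_X\,\M_{m-k}\Big(V^\perp\ni x\mapsto p\big(X+\sqrt{1-|X|^2}\;x\big)\Big).
\end{equation}
It suffices to check this for $p=p_1p_2$, with forms $p_1$ on $V$ and $p_2$ on $V^\perp$.
Both sides vanish unless the degrees are even, say $2a$ and $2b$. In that case, regard
$1-|X|^2$ as the squared norm of the component in $\R^{m-k}$. The formula for the spherical
average in dimension $m$ gives
\[
\E\big[p_1(X)(1-|X|^2)^b\big]
=\E\,p_1(G)\;\frac{\prod_{0\le i<b}(m-k+2i)}{\prod_{0\le i<a+b}(m+2i)},
\]
and \eqref{eq:slice} follows.

Second, let $m=q-2N$ with an integer $N\ge1$, let $\nu=q/2-1$, and let $\theta$ be uniform
on the unit sphere of $\R^q$. Writing $[w^N]$ for a Taylor coefficient at $w=0$, we have
\begin{equation}\label{eq:coef}
\M_m(p)=\binom\nu N^{-1}\E_\theta\,[w^N]\,(1+w)^\nu\,p\big(\sqrt{1+w}\;\theta\big).
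\end{equation}
This holds because
$\binom{\nu+j}N/\binom\nu N=\prod_{0\le i<j}\frac{q+2i}{m+2i}$. Suppose that $N\le\nu/2$.
Cauchy's formula on the circle $|w|=N/\nu$ and the bound $\binom\nu N\ge(\nu/N)^N$ give
\begin{equation}\label{eq:tv}
|\M_m(p)|\le e^N\,\E\,|p(\zeta\theta)|,
\end{equation}
where $\zeta=\sqrt{1+w}$ and $w$ is uniform on that circle, independently of $\theta$. In
particular $|\zeta|^2\le3/2$.

We first prove positivity of $\M_m$ on products whose factors favor no direction.

\begin{lemma}\label{lem:flat}
Let $q$ be large and $1\le N\le q/40$. Let $u_a$ be finitely many vectors in the unit ball
of $\R^q$ such that, for every unit vector $\theta$,
\[
\Big|\sum_a\ip{u_a}\theta\Big|\le\frac q{100},\qquad\sum_a\ip{u_a}\theta^2\le\frac q{100}.
\]
Then $\M_{q-2N}\big(\prod_a(1+\ip{u_a}x)\big)\ge0$.
\end{lemma}

\begin{proof}
Fix $\theta$ and put $c_a=\ip{u_a}\theta$. For $|w|\le1/2$ let $\zeta=\sqrt{1+w}$ and
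\[
F(w)=(1+w)^\nu\prod_a(1+c_a\zeta)=\sum_kF_kw^k.
\]
By \eqref{eq:coef} we must show that $\E_\theta F_N\ge0$. The inequality
$|1+\omega|\le\exp(\re\omega+|\omega|^2/2)$ bounds the product over $a$ by $e^{q/50}$ in
absolute value. So Cauchy's estimate on $|w|=N/\nu$ gives, for every $\theta$,
\begin{equation}\label{eq:all}
|F_N|\le(e\nu/N)^Ne^{q/50}.
\end{equation}

Call $\theta$ \emph{good} if $|c_a|\le1/2$ for all $a$. For such $\theta$ we have
$(1+w)F'=(\nu+\Gamma)F$, where
\[
\Gamma(w)=\frac12\sum_a\Big(c_a\zeta-\frac{c_a^2\zeta^2}{1+c_a\zeta}\Big).
\]
Since $|1+c_a\zeta|\ge3/8$, we have $|\Gamma|\le3q/100$ on the disc. Its Taylor coefficients
therefore satisfy $|\Gamma_j|\le2^j\cdot3q/100$. Comparing coefficients,
\[
(k+1)F_{k+1}=(\nu-k)F_k+\sum_{j=0}^k\Gamma_jF_{k-j}.
\]
Also $F_0\ge\exp\sum_a(c_a-c_a^2)\ge e^{-q/50}$. We claim that
$F_{k+1}\ge\frac\nu{2N}F_k\ge4F_k$ for $0\le k<N$. If the claim holds below $k$, then
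$0<F_{k-j}\le4^{-j}F_k$, and so
$(k+1)F_{k+1}\ge(\nu-N-6q/100)F_k\ge\nu F_k/2$. This proves the claim. Hence, for good
$\theta$,
\begin{equation}\label{eq:good}
F_N\ge\big(\nu/(2N)\big)^Ne^{-q/50}.
\end{equation}

The hypothesis gives $\sum_a|u_a|^2\le q^2/100$, so at most $q^2/25$ of the vectors have
norm above $1/2$. For each of them, $|c_a|>1/2$ has probability at most $2e^{-q/8}$, by the
standard bound for spherical caps \cite[Lemma~2.2]{Ball}. Thus $\theta$ fails to be good
with probability at most $q^2e^{-q/8}$. The ratio of the bounds \eqref{eq:all} and
\eqref{eq:good} is $(2e)^Ne^{q/25}\le e^{q/12}$. So $\E_\theta F_N\ge0$ for large $q$.
\end{proof}

A product of $O(q^2)$ factors can favor only $O(q)$ directions, and \eqref{eq:slice} lets
us average over those directions with a true probability measure. This is the source of
the exponent $2$ in Theorem~\ref{thm:lower}.

\begin{lemma}\label{lem:positive}
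Let $q$ be large, $N=\lfloor q/50\rfloor$ and $m=q-2N$. If finitely many vectors
$u_a\in\R^q$ satisfy $|u_a|\le0.99$ and $\sum_a|u_a|^2\le10^{-8}q^2$, then
$\M_m\big(\prod_a(1+\ip{u_a}x)\big)\ge0$.
\end{lemma}

\begin{proof}
Let $V$ be spanned by eigenvectors for the $\lfloor q/10\rfloor$ largest eigenvalues of
$\sum_au_au_a^T$. Then
\begin{equation}\label{eq:perp}
\sum_a\ip{u_a}\theta^2\le10^{-7}q\qquad(\theta\in V^\perp,\ |\theta|\le1).
\end{equation}
Apply \eqref{eq:slice} and fix $X\in V$ with $|X|\le1$. Choose a line in $V^\perp$ through
the origin that contains the projection of $\sum_au_a/(1+\ip{u_a}X)$ to $V^\perp$. Let $W$
be the orthogonal complement of this line in $V^\perp$, and $q'=\dim W\ge0.8q$. Apply
\eqref{eq:slice} again, to this line. It now suffices to show that $\M_{q'-2N}$ is
nonnegative on
\[
W\ni x\mapsto\prod_a\big(1+\ip{u_a}{X'+\lambda x}\big),
\]
where $X'-X$ lies on the line, $\lambda\ge0$ and $|X'|^2+\lambda^2=1$.

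This polynomial is a positive multiple of $\prod_a(1+\ip{u'_a}x)$, where $u'_a$ is the
projection of $\lambda u_a/(1+\ip{u_a}{X'})$ to $W$. Every factor is positive on the unit
ball of $W$, so $|u'_a|\le1$. The numbers $1+\ip{u_a}X$ and $1+\ip{u_a}{X'}$ are at least
$1/100$. For a unit vector $\theta\in W$, \eqref{eq:perp} therefore gives
$\sum_a\ip{u'_a}\theta^2\le10^{-3}q$. By the choice of the line,
\begin{align*}
\Big|\sum_a\ip{u'_a}\theta\Big|
&=\lambda\,\Big|\sum_a\ip{u_a}\theta\Big(\frac1{1+\ip{u_a}{X'}}-\frac1{1+\ip{u_a}X}\Big)\Big|\\
&\le10^4\sum_a|\ip{u_a}\theta|\,|\ip{u_a}{X'-X}|\le10^{-3}q,
\end{align*}
where the last step uses the Cauchy--Schwarz inequality and \eqref{eq:perp}. As
$N\le q'/40$ and $10^{-3}q\le q'/100$, Lemma~\ref{lem:flat} applies in $W$.
\end{proof}

\subsection{A state near the vertex of a paraboloid}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $k=\lfloor D/2\rfloor$ and let $T_k$ be the Chebyshev polynomial. We will take
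\[
f=\tfrac12\big(1-T_k(1-2h)\big)
\]
for a quadratic polynomial $h$. On a set where $h$ has range $[0,1]$, so does $f$. Since
$T_k'(1)=k^2$ and $0\le T_k^{(j)}(1)\le k^{2j}$, we have
$f=k^2h+\sum_{j=2}^k\beta_jh^j$ with $|\beta_j|\le(2k^2)^j/j!$. Suppose that
$0<\delta\le10^{-5}/k^2$, and that a linear functional $L$ is nonnegative on $H_t$ and
satisfies
\begin{equation}\label{eq:want}
L(1)=1,\qquad L(h)\le-\delta/100,\qquad|L(h^j)|\le j!\,(5\delta)^j\quad(2\le j\le k).
\end{equation}
Then
\begin{equation}\label{eq:gap}
s_t(f)\ge-L(f)\ge\frac{k^2\delta}{100}-\sum_{j\ge2}(10k^2\delta)^j\ge\frac{k^2\delta}{200}.
\end{equation}

\emph{Large dimension.} Let $q=d-1$ be large. Use coordinates $(x,z)\in\R^q\times\R$, and
put
\[
K=\{(x,z):|x|^2\le z\le1\},\qquad h=z-|x|^2,\qquad
\delta=\min\{10^{-11}q^2/t,\ 10^{-5}/k^2\}.
\]
The body $K$ is cut out by $1-z\ge0$ and the inequalities
$g_v:=z-2\ip vx+|v|^2\ge0$ for $v\in\R^q$. Let $N$ and $m$ be as in
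Lemma~\ref{lem:positive}. Let $\xi=0.99\sqrt\delta\,\zeta\theta$, with $\zeta$ and $\theta$
as in \eqref{eq:tv}. Define
\[
L'(p)=\M_m\big(x\mapsto p(0.99\sqrt\delta\,x,\delta)\big),\qquad
L''(p)=\E\,p(\re\xi,5\delta),\qquad L=\frac{1000L'+L''}{1001}.
\]
Note that $L''$ is integration against a probability measure on $K$.

We claim that $L(p)\ge0$ for every product $p=(1-z)^b\prod_ag_{v_a}$ with at most $t$
factors. Put $\pi_a=\delta/(\delta+|v_a|^2)$ and $\Pi=\sum_a\pi_a$. The polynomial
$p(0.99\sqrt\delta\,x,\delta)$ is a positive multiple of $\prod_a(1+\ip{u_a}x)$, where
\[
u_a=-0.99\,\frac{2\sqrt\delta\,v_a}{\delta+|v_a|^2},\qquad|u_a|\le0.99,\qquad|u_a|^2\le4\pi_a.
\]
If $4\Pi\le10^{-8}q^2$, then $L'(p)\ge0$ by Lemma~\ref{lem:positive}, and the claim holds.

Suppose that $4\Pi>10^{-8}q^2$. Then $p$ grows quickly with $z$, and we show that $L''$
dominates. Fix $a$, and write $g_{v_a}(\xi,\delta)=\mu(1+\omega)$ with
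$\mu=\delta+|v_a|^2$ and $\omega=\zeta\ip{u_a}\theta$. We have $|\omega|\le5/4$ and
$|\omega|^2\le6\pi_a$. From $|1+\omega|\le1+\re\omega+|\omega|^2/2$ we get
\[
|g_{v_a}(\xi,\delta)|\le g_{v_a}(\re\xi,4\delta)\le6\mu.
\]
Adding $\delta=\pi_a\mu$ to the middle term gives
\[
g_{v_a}(\re\xi,5\delta)\ge(1+\pi_a/6)\,|g_{v_a}(\xi,\delta)|
\ge e^{\pi_a/7}\,|g_{v_a}(\xi,\delta)|.
\]
Also $1-5\delta\ge e^{-10\delta}$. Multiplying over all factors,
\[
p(\re\xi,5\delta)\ge e^{\Pi/7-10\delta t}\,|p(\xi,\delta)|
\ge e^{2\cdot10^{-10}q^2}\,|p(\xi,\delta)|\ge1000\,e^N\,|p(\xi,\delta)|
\]
for large $q$. By \eqref{eq:tv}, $L''(p)\ge1000|L'(p)|$. This proves the claim.

Next we check \eqref{eq:want}. Since $q/m\to25/24$, we have
$L'(h)=\delta(1-0.99^2q/m)\le-\delta/50$ for large $q$. Since
$0\le\M_m(|x|^{2i})\le(q/m)^i$, we have $|L'(h^j)|\le\delta^j(1+q/m)^j\le(5\delta)^j$.
Finally $0\le L''(h^j)\le(5\delta)^j$ for all $j\ge1$. These bounds give \eqref{eq:want}.

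Take increasing finite sets of vectors $v$ that contain the signed unit coordinate vectors
and have dense union in $\R^q$. Together with $z\le1$, they define polytopes that decrease
to $K$. For each of these polytopes $L$ is nonnegative on $H_t$, so \eqref{eq:gap} holds.
Along the sequence $\fmin\to0$ and $\fmax\to1$. Hence one of the polytopes satisfies
$s_t(f)+\fmin\ge k^2\delta(\fmax-\fmin)/400$, as required.

\emph{Bounded dimension.} For the finitely many remaining $d$, it is enough to prove the
bound with $D^2/t$ in place of $d^2D^2/t$. We use the urn example of \cite{DF}. Let
$P=[-1,1]^d$ and $h=x_1^2$. Let $M$ be the least even integer with
$M\ge\max\{t,10^5k^2\}$, and let $\delta=1/M$. Let $\varepsilon_1,\dots,\varepsilon_M$ be a
uniformly random sequence of signs with sum zero. Set
$L(x_1^j)=\E\,\varepsilon_1\cdots\varepsilon_j$ for $j\le M$, and let $L$ vanish on
monomials that involve another variable. By exchangeability, for $a+b\le t$,
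\[
L\big((1+x_1)^a(1-x_1)^b\big)
=\E\prod_{i\le a}(1+\varepsilon_i)\prod_{a<i\le a+b}(1-\varepsilon_i)\ge0,
\]
so $L\ge0$ on $H_t$. From $\prod_i(1+w\varepsilon_i)=(1-w^2)^{M/2}$ we get
\[
L(h^j)=(-1)^j\binom{M/2}j\Big/\binom M{2j}=(-1)^j\prod_{i=1}^j\frac{2i-1}{M-2i+1}.
\]
This implies \eqref{eq:want}, and \eqref{eq:gap} completes the proof.
\end{proof}

\section{Complexity guarantees for any number of facets}\label{sec:alg}

In fixed dimension, a single round with one barycentric system already gives a polynomial
degree bound. That system involves a bounded number of facets, so the linear program
becomes small. Below $g_0=1$, and $C_d$, $C'_d$ denote constants that depend only on $d$.

\begin{algorithm}[ht]
\caption{A small shift $s$, and the integral of $(f+s)^k$}\label{alg}
Input: a rational polytope $P$, a rational polynomial $f$ of degree at most $D$, and
$\epsilon$, $k$.

Output: $s$, Handelman decompositions of $f+s$ and $(f+s)^k$, and $\int_P(f+s)^k\,dx$.
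\begin{enumerate}
\item Find vertices $u_0,\dots,u_d$ of $P$ that span a simplex of maximum volume. Let
$\lambda_0,\dots,\lambda_d$ be its barycentric coordinates, and put
$\psi_j=(1-\lambda_j)/d$.
\item Write each $\psi_j$ as a nonnegative combination of at most $d+1$ of
$g_0,\dots,g_n$. Let $J$ be the set of nonzero indices used.
\item Put $m=\lceil C_dD^4/\epsilon\rceil$. Let $H'$ be the cone generated by the
$g_ig^\alpha$ with $0\le i\le n$, $|\alpha|<2m$ and $\alpha$ supported on $J$. Find the least
$s$ with $f+s\in H'$, and a basic decomposition of $f+s$.
\item Multiply by this decomposition $k-1$ times. After each multiplication, replace the
coefficients by a basic nonnegative solution that represents the same polynomial.
\item Integrate $(f+s)^k$ over a triangulation of $P$ by the method of \cite{BBDKV}.
\end{enumerate}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:alg}, part 1]
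By maximality of the volume, $\lambda_j\le1$ at every vertex of $P$. So $\psi_j\ge0$ on $P$,
and Step~2 is possible by the theorems of Farkas and Carath\'eodory. The $\psi_j$ form a
barycentric system with $v_j=d(u_0-u_j)$ and $o=\sum_ju_j-du_0$.

Let $z$ be the barycenter of the simplex. Put $\phi_i(v)=\ip{\nabla g_i}v/g_i(z)$ and
$|v|=\max_i|\phi_i(v)|$, and choose $\Phi$ as in \eqref{eq:net}. Since
$0\le g_i(u_j)\le(d+1)g_i(z)$, we have $|v_j|\le d(d+1)$.

Let $L$ be nonnegative on $H'$, with $L(1)=1$. The cone $H'$ contains every product of at
most $2m$ of the $\psi_j$, and every product of $m$ of them with one $g_i$. We may therefore
carry out the construction of Section~\ref{sec:round} with a single round, using this system,
this norm, and two words of length $m$. Let $X\in P$ be the resulting point. The proof of
Lemma~\ref{lem:error} did not use \eqref{eq:design} or the value of $m_S$, so it applies
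here. As $Q_0\le d^2(d+1)^2$, it gives $\|\,|Z|\,\|_j\le C'_d\sqrt{j/m}$.

Lemma~\ref{lem:growth} with $b=|v|\hat z$ gives $|f(X+v)|\le e^{6D\sqrt{|v|}}\|f\|$. Cauchy's
estimate on the circle of radius $j^2/(D^2|v|)$ then gives
$|f_j(v)|\le(e^6D^2|v|/j^2)^j\|f\|$. By Lemma~\ref{lem:error},
\[
|L(f)-\E f(X)|\le\sum_{j\ge2}\big(e^7C'_dD^2/\sqrt m\big)^j\,\|f\|\le\epsilon\|f\|,
\]
if $C_d$ is large enough. We apply this to $f-\fmin$ and use separation, as in the proof of
Theorem~\ref{thm:upper}. It follows that Step~3 is feasible, and that
$0\le s+\fmin\le\epsilon(\fmax-\fmin)$.

Now consider the running time. For fixed $d$, the vertices and the simplices they span can
be enumerated in polynomial time. Since $|J|\le(d+1)^2$, the program in Step~3 has at most
$(n+1)(2m)^{(d+1)^2}$ columns besides $s$, and it has $\binom{2m+d}d$ rows. A basic
decomposition of $(f+s)^j$ has at most $\binom{2mj+d}d$ terms, so each program in Step~4
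also has polynomially many rows and columns. The data of these programs are coefficients of
powers of $f+s$ and of products of at most $2mk$ of the $g_i$. They have polynomial binary
size. In fixed dimension, a triangulation of $P$ and the exact integral of a polynomial over
a rational simplex can be computed in polynomial time, with the degree in unary
\cite{BBDKV}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:alg}, part 2]
We follow the scaling argument of \cite{DDK}, with Markov's inequality in place of a
Lipschitz constant. Let $R=\fmax+s$, attained at $x^*\in P$. Since $0\le f+s\le R$ on $P$,
we have $R_k\le R$. For $x\in P$, Markov's inequality bounds the derivative of
$\tau\mapsto f(x^*+\tau(x-x^*))$ on $[0,1]$ by $D^2R$. So $f+s\ge(1-\epsilon/8)R$ on the copy
of $P$ scaled about $x^*$ by the factor $\epsilon/(8D^2)$. Hence
\[
R_k\ge\Big(1-\frac\epsilon8\Big)\Big(\frac\epsilon{8D^2}\Big)^{d/k}R
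\ge\Big(1-\frac\epsilon8\Big)e^{-\epsilon/8}R\ge\frac R{1+\epsilon/2}.
\]
The two bounds differ by $\epsilon R_k/2$, and $R_k\le R\le2(\fmax-\fmin)$ by part~1.
\end{proof}

Two questions remain open. Corollary~\ref{cor} concerns the worst case over all numbers of
facets, and we do not know the exact dependence on $n$. Also, Algorithm~\ref{alg} uses degree
$O(D^4/\epsilon)$ for fixed $d$. We do not know whether the optimal degree
$O(D^2/\epsilon)$ can be reached in polynomial time when $n$ is part of the input.

\end{document}
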